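# Total Variation Limits and Critical Sampling Rates for LMS Tracking of Two-Time-Scale Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies the continuous-time least-mean-squares (LMS) algorithm when the true parameter is driven by a finite Markov chain that moves at rate $1/\varepsilon$ inside irreducible groups of states and slowly between them. Yin, Zhang, Moore, and Liu proved that the scaled tracking error and the aggregated chain converge weakly to a switching diffusion. For a fixed horizon and step size, we strengthen this to convergence in total variation of the whole aggregated path, jointly with any finite set of samples of the error. The signals remain independent of the chain, but integrability replaces boundedness, stationarity, and mixing. For piecewise analytic signals, sampled at spacing $h$ on a grid aligned with their breakpoints, we find the asymptotic value of the distance. The formula is uniform in $h\ge\varepsilon^{2/3}$, and in all $h$ if the fast chains are reversible. For reversible fast chains and a nonzero limit, the distance vanishes exactly when $h\gg\varepsilon^{1/2}$ if the fluctuations are skewed, and exactly when $h\gg\varepsilon^{2/3}$ otherwise. For such chains, with time-independent parameter values and a nonvanishing scalar regressor of exact Hölder order $H$, the exponent is replaced by its minimum with $4H$.

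**Index Terms**—Adaptive filtering, local limit theorem, switching diffusion, total variation, two-time-scale Markov chain.

## I. INTRODUCTION

This paper examines how faithfully a switching diffusion describes the error of an LMS algorithm that tracks a rapidly jumping parameter. The model is that of Yin, Zhang, Moore, and Liu [1], which rests on the theory of singularly perturbed chains in [2]; slowly jumping parameters are treated in [3]. The main result of [1], Theorem 4.1, is a weak limit theorem for the scaled error. It gives no error bound, and it does not cover general statistics of an error record whose sampling frequency grows.

Several refinements of such limit theorems are known for related models. Rates for smooth test functions under fast switching are obtained in [4], [5], and Wasserstein rates for iterates and averages of Markovian stochastic approximation in [6]. Hervé and Ledoux [7] prove a local limit theorem for densities of time-homogeneous additive functionals. Koralov and Yan [8] prove a local limit theorem at a single time for smooth time-dependent weights and apply it to linear averaging.

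The closest work concerns growing numbers of samples. Konakov, Mammen, and Woerner [9] give sufficient conditions for a subsampled Markov chain with smooth transition densities to approach a nondegenerate diffusion in total variation; see [10] for the associated couplings. Carpentier, Duval, and Mariucci [11] obtain upper and lower bounds of matching order for Lévy processes, in terms of third and fourth cumulants. The two scalings that correspond to our exponents $1/2$ and $2/3$ already occur in [9] and [11]. Those results do not apply here. The sampled LMS error is not Markov, its increments are dependent and have atoms, and its limit switches and has a diffusion matrix of rank at most one.

We improve [1, Theorem 4.1] in three steps, always for a fixed horizon and step size.

1. Under integrability conditions alone, the aggregated path and any finite set of samples converge jointly in total variation (Theorem 3.1). The weak limit theorem follows under the same conditions.
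2. For piecewise analytic signals and grids aligned with their breakpoints, we obtain an explicit asymptotic formula for the distance (Theorem 4.1). For reversible fast chains it covers every sampling frequency.
3. For nonvanishing scalar regressors and time-independent parameter values, we show how roughness of the regressor changes the critical spacing (Theorem 4.3). For reversible fast chains and regressors of exact Hölder order $H$, the change occurs at $H=1/8$ in the skewed case and at $H=1/6$ otherwise.

To our knowledge, these results are new. The general devices in the proofs are classical: uniformization, exponential tilting, splitting off an absolutely continuous component (see, e.g., [12]), and Le Cam's expansion of likelihood ratios [13].

Section II formulates the problem. Section III gives the convergence theorem, and Section IV the critical sampling rates. Examples and remarks follow in Sections V and VI, and the proofs are collected in an appendix. A prime denotes transposition. The letters $K$ and $c$ denote positive constants that do not depend on $\varepsilon$ or $h$ and may change between occurrences. The total variation distance is $\|P-\widetilde P\|=\sup_A|P(A)-\widetilde P(A)|$.

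## II. LMS ALGORITHM AND SCALED TRACKING ERROR

Fix $T>0$ and a step size $\mu>0$. Let $\alpha^\varepsilon(\cdot)$ be a Markov chain on a finite set $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_l$ with generator
$$Q^\varepsilon=\varepsilon^{-1}\operatorname{diag}(\widetilde Q^1,\dots,\widetilde Q^l)+\widehat Q,\tag{1}$$
where $\widehat Q$ and the $\widetilde Q^i$ are generators. Its label is $\overline\alpha^\varepsilon(t)=i$ when $\alpha^\varepsilon(t)\in\mathcal M_i$. With regressor $\varphi(t)\in\mathbb R^r$ and noise $e(t)$, the observation and the algorithm are
$$y(t)=\varphi'(t)\widehat\theta(t,\alpha^\varepsilon(t))+e(t),\qquad \dot\Theta^\varepsilon=\mu\varphi\,(y-\varphi'\Theta^\varepsilon).\tag{2}$$

Let $\nu^i$ be the stationary distribution of $\widetilde Q^i$. Put
$$\overline\theta(t,i)=\sum_{a\in\mathcal M_i}\nu^i_a\widehat\theta(t,a),\qquad f(t,a)=\varphi'(t)[\widehat\theta(t,a)-\overline\theta(t,i)],\quad a\in\mathcal M_i .$$
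Let $\overline\Theta^\varepsilon$ solve (2), from the same initial value, with $\overline\theta(t,\overline\alpha^\varepsilon(t))$ in place of $\widehat\theta(t,\alpha^\varepsilon(t))$. The scaled tracking error of [1] is $u^\varepsilon=(\Theta^\varepsilon-\overline\Theta^\varepsilon)/\sqrt\varepsilon$. It satisfies
$$\dot u^\varepsilon=-\mu\varphi\varphi'u^\varepsilon+\mu\varepsilon^{-1/2}\varphi\, f(t,\alpha^\varepsilon(t)),\qquad u^\varepsilon(0)=0.\tag{3}$$

We use the following conditions.

**A0)** The law of $\alpha^\varepsilon(0)$ does not depend on $\varepsilon$.

**A1)** Each $\widetilde Q^i$ is irreducible. Groups that cannot be reached from the initial law have been deleted.

**A2)** The functions $\varphi$, $e$, and $\widehat\theta(\cdot,a)$ are nonrandom and measurable. The functions $|\varphi|^2$, $\varphi e$, $\varphi\varphi'\widehat\theta(\cdot,a)$, and $|\varphi f(\cdot,a)|^2$ are integrable on $[0,T]$.

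*Remark 2.1:* The first three integrability conditions make (2) well defined. The fourth is what the stochastic integral in the limit requires. Random signals independent of $\alpha^\varepsilon$ are covered by conditioning on them. In particular, almost every realization of the signals allowed in [1] satisfies A2).

## III. CONVERGENCE IN TOTAL VARIATION

### A. Preliminaries

Fix a group, and write $G=\widetilde Q^i$, $\nu=\nu^i$, and $Z=\int_0^\infty(e^{sG}-\mathbb 1\nu)\,ds$. A function $g$ on $\mathcal M_i$ is *centered* if $\nu(g)=0$. For small complex $g$, the matrix $G+\operatorname{diag}(g)$ has a simple eigenvalue $\Lambda(g)$ near zero, analytic in $g$. For centered $g$, write
$$\Lambda(g)=\tfrac12\kappa_2(g)+\tfrac16\kappa_3(g)+\tfrac1{24}\kappa_4(g)+O(|g|^5),\tag{4}$$
where $\kappa_j$ is homogeneous of degree $j$. In particular, $\kappa_2(g)=2\nu(gZg)$ and $\kappa_3(g)=6\nu(gZ(gZg))$. For real centered $g$, irreducibility gives
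$$\kappa_2(g)=\sum_{a,b}\nu_aG_{ab}\,[Zg(b)-Zg(a)]^2\ge c|g|^2.$$

Taking $g=f(t,\cdot)$ on $\mathcal M_i$, define
$$\kappa_j(t,i)=\kappa_j(g),\qquad \sigma(t,i)=\sqrt{\kappa_2(g)},\qquad \chi(t,i)=\nu(gZ^2g).$$
We call the model *skewed* if $\kappa_3(\cdot,i)$ is not almost everywhere zero for some $i$.

Let $\overline\alpha(\cdot)$ be the chain with the initial law of $\overline\alpha^\varepsilon$ and generator
$$\overline Q=\operatorname{diag}(\nu^1,\dots,\nu^l)\,\widehat Q\,\operatorname{diag}(\mathbb 1,\dots,\mathbb 1).$$
With an independent scalar Brownian motion $w$, the limit system is
$$du=-\mu\varphi\varphi'u\,dt+\mu\,\sigma(t,\overline\alpha(t))\,\varphi\,dw,\qquad u(0)=0.\tag{5}$$
This is [1, eq. (9)], with the coefficient there read as a square root of the averaged covariance rate.

### B. The Limit Theorem

For a finite set $\mathcal T\subset[0,T]$, put
$$\Delta_\varepsilon(\mathcal T)=\big\|\operatorname{Law}\big(\overline\alpha^\varepsilon(\cdot),(u^\varepsilon(t))_{t\in\mathcal T}\big)-\operatorname{Law}\big(\overline\alpha(\cdot),(u(t))_{t\in\mathcal T}\big)\big\|,\tag{6}$$
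where the label paths are observed on all of $[0,T]$.

**Theorem 3.1:** Assume A0)–A2). Then $\Delta_\varepsilon(\mathcal T)\to0$ as $\varepsilon\to0$ for every finite $\mathcal T$. Moreover, $(u^\varepsilon,\overline\alpha^\varepsilon)$ converges weakly to $(u,\overline\alpha)$ in $C[0,T]\times D[0,T]$.

*Remark 3.2:* By Remark 2.1 and dominated convergence, this contains [1, Theorem 4.1]. No excitation condition is needed. Sampling cannot be dispensed with, because $u^\varepsilon$ is absolutely continuous, whereas $u$ has positive quadratic variation unless it vanishes.

## IV. CRITICAL SAMPLING RATES

### A. Piecewise Analytic Signals

**A3)** There is a finite set of breakpoints $\mathcal B\subset[0,T]$, containing $0$ and $T$, with the following property. Between consecutive breakpoints, $\varphi$ and the $\widehat\theta(\cdot,a)$ agree with functions that are real analytic in a neighborhood of that closed interval.

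We call these intervals *pieces*. The condition covers sample-and-hold regressors, paths of finite Markov chains, and sums of sinusoids. For $0<h\le T$, define
$$\mathcal T_h=\mathcal B\cup\{kh\in[0,T]:\ k\in\mathbb N,\ \operatorname{dist}(kh,\mathcal B)\ge h/2\},\qquad \Delta(\varepsilon,h)=\Delta_\varepsilon(\mathcal T_h).$$
Thus a sampling instant close to a breakpoint is moved onto it. If $\mathcal B=\{0,T\}$ and $T/h$ is an integer, $\mathcal T_h$ is the uniform grid.

Let $\rho(t)$ be the dimension of the span of the values of $\varphi$ on the piece containing $t$. Let $L(s)\in\mathbb R^\rho$ list the orthonormal Legendre polynomials on $[0,1]$ of degrees less than $\rho$. For $\rho\ge1$, set
$$N_j(\rho)=\int_0^1\!\!\int_0^1[L'(s)L(\tau)]^j\,ds\,d\tau\ \ge1 .$$
Define nonnegative random variables $V$ and $W$ by
$$V^2=\int_0^T\frac{N_3(\rho)}6\,\frac{\kappa_3^2}{\sigma^6}\,dt,\tag{7}$$
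$$W^2=\int_0^T\Big[\frac{N_4(\rho)}{24}\,\frac{\kappa_4^2}{\sigma^8}+(2\rho^4+\rho^2)\frac{\chi^2}{\sigma^4}\Big]dt.\tag{8}$$
The integrands are evaluated at $(t,\overline\alpha(t))$ and are set to zero where $\sigma=0$. By homogeneity, they are bounded.

Finally, let $\Psi(s)=P(|\mathcal N|\le s/2)$, where $\mathcal N$ is standard normal. This is the total variation distance between $N(0,1)$ and $N(s,1)$.

**Theorem 4.1:** Assume A0)–A3).

(i) For all $\varepsilon$ and $h$, $\Delta(\varepsilon,h)\le K\sqrt\varepsilon/h$. If $h\to0$ and $\sqrt\varepsilon/h\to0$, then
$$\Delta(\varepsilon,h)=\Big(\frac{EV}{\sqrt{2\pi}}+o(1)\Big)\frac{\sqrt\varepsilon}h .\tag{9}$$

(ii) For each $c_0>0$, as $\varepsilon\to0$,
$$\Delta(\varepsilon,h)=E\,\Psi\left(\sqrt{\frac{\varepsilon}{h^2}V^2+\frac{\varepsilon^2}{h^3}W^2}\right)+o(1),\tag{10}$$
uniformly in $c_0\varepsilon^{2/3}\le h\le T$. If every $\widetilde Q^i$ is reversible, then (10) holds uniformly in $0<h\le T$.

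**Corollary 4.2:** Assume A0)–A3), and let $h=h(\varepsilon)$.

(i) If the model is skewed, then $\Delta(\varepsilon,h)\to0$ if and only if $h/\varepsilon^{1/2}\to\infty$.

(ii) If the model is not skewed and $EW>0$, then $\Delta(\varepsilon,h)\to0$ if and only if $h/\varepsilon^{2/3}\to\infty$.

For reversible fast chains, $\chi=\nu((Zg)^2)$ is positive wherever $\sigma$ is. In that case $EW>0$ unless $u\equiv0$.

### B. Rough Regressors

The next result shows that some regularity is needed in Theorem 4.1.

**A4)** The dimension is $r=1$, $\widehat\theta$ does not depend on $t$, and $\varphi$ is nowhere zero and Hölder continuous of order $H\in(0,1)$.

Under A4), we take $\mathcal B=\{0,T\}$.

**Theorem 4.3:** Assume A0)–A2) and A4). Let $p_0=1/2$ if the model is skewed, and $p_0=2/3$ otherwise. Then $\Delta(\varepsilon,h)\to0$ as $\varepsilon\to0$ whenever
$$h/\varepsilon^{\min(p_0,\,4H)}\to\infty.\tag{11}$$
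Suppose in addition that every $\widetilde Q^i$ is reversible, that $\sigma\not\equiv0$, and that
$$\liminf_{\tau\downarrow0}\ \tau^{-2H}\int_J|\varphi(t+\tau)-\varphi(t)|^2dt>0\tag{12}$$
for every compact interval $J\subset(0,T)$ of positive length. Then (11) is also necessary.

Hölder continuity together with (12) is what we mean by exact Hölder order $H$.

## V. EXAMPLES

### A. Groups With Two States

For a two-state group with transition rates $p_1$ and $p_2$, we have $Zg=g/(p_1+p_2)$ for centered $g$. Hence
$$\frac{\kappa_3^2}{\sigma^6}=\frac{9(p_1-p_2)^2}{2p_1p_2(p_1+p_2)}.$$
The generator simulated in [1, Sec. V] has rate pairs $(2,1)$ and $(3,4)$. Take $r=1$, $\widehat\theta(t,a)=a$, and any piecewise analytic regressor that is nonzero almost everywhere. Then
$$V^2=T_1/8+T_2/112,$$
where $T_i$ is the time that $\overline\alpha$ spends at $i$. The critical spacing is $\sqrt\varepsilon$.

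For a single symmetric group, with $p_1=p_2=p$ and $g=\pm1$, we find $\kappa_2=1/p$, $\kappa_3=0$, $\kappa_4=-3/p^3$, and $\chi=1/(4p^2)$. For the same regressors, uniformly in $h$,
$$\Delta(\varepsilon,h)=\Psi\Big(\frac{3\varepsilon\sqrt T}{4p\,h^{3/2}}\Big)+o(1).$$

### B. A Weierstrass Regressor

Let $\varphi(t)=K+\sum_{j\ge1}2^{-jH}\cos(2^jt)$, with $K$ large. This function is positive and Hölder continuous of order $H$.

To check (12), choose a subinterval of $J$ of length $2\pi2^{-j_0}$. There the increments of the terms with $j\ge j_0$ are orthogonal, and those of the other terms are $O(\tau)$. The term with $2^j\tau\in[1,2)$ gives the lower bound. Consequently, every critical exponent in $(0,2/3]$ occurs for the symmetric two-state chain with some bounded continuous regressor.

## VI. FURTHER DISCUSSIONS

The two systems can be coupled so that their label paths and all their samples agree with probability $1-\Delta(\varepsilon,h)$, and no coupling does better. Formula (10) therefore gives the largest error that the diffusion model can make in the probability of an event determined by these data. The formula does not involve the step size. Some alignment of the grid is needed: a sample taken a time $\varepsilon$ after $\varphi$ jumps into a new direction can have an atom whose mass does not vanish.

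The lower bounds concern the error together with the label path, which is the pair studied in [1]. We have not determined the critical spacing for rough vector regressors, or for nonreversible fast chains with $V=W=0$ and $\sigma\not\equiv0$. Growing horizons and adaptive step sizes are not treated.

## APPENDIX

Below, $y$ and $z$ are variables, $\mathbf i^2=-1$, and the dot product is bilinear. The letter $\gamma$ denotes the standard normal law or its density, in the appropriate dimension.

### A. Increments Over One Interval

Let $\dot\Phi=-\mu\varphi\varphi'\Phi$ with $\Phi(0)=\mathrm{Id}$, and put $\psi=\mu\Phi^{-1}\varphi$. Then $x^\varepsilon=\Phi^{-1}u^\varepsilon$ and $x=\Phi^{-1}u$ satisfy
$$x^\varepsilon(t)=\varepsilon^{-1/2}\int_0^t\psi(s)f(s,\alpha^\varepsilon(s))\,ds,\qquad x(t)=\int_0^t\psi(s)\sigma(s,\overline\alpha(s))\,dw(s).$$
In (6), we may therefore replace the samples by the increments of $x^\varepsilon$ and $x$.

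Fix $i$, and let $X$ be a chain with generator $G=\widetilde Q^i$. A *weight* is a square integrable function $F:[0,1]\times\mathcal M_i\to\mathbb R^d$ such that each $F(t)=F(t,\cdot)$ is centered. It is *normalized* if $\int_0^1\kappa_2(z\cdot F(t))\,dt=|z|^2$ for real $z$. For real $n>0$, put
$$S_n=\int_0^nF(s/n,X_s)\,ds,\qquad Y=S_n/\sqrt n .$$
Let $\Pi(a,\cdot)$ be the law of $(Y,X_n)$ given $X_0=a$. We call $\gamma\otimes\nu$ the *ideal kernel*.

These objects arise as follows. Suppose that $\alpha^\varepsilon$ moves according to $G/\varepsilon$ on $I=[t_0,t_0+|I|]$. Let $C=\int_I\psi\psi'\sigma^2(t,i)\,dt$ have rank $d$, and choose a $d\times r$ matrix $U$ with $UCU'=\mathrm{Id}$.

If $v'Cv=0$, then $v'\psi f(\cdot,a)=0$ almost everywhere on $I$ for all $a\in\mathcal M_i$. Thus the increments of $x^\varepsilon$ and $x$ lie in the range of $C$, on which $U$ is injective. The matrix $U$ maps the increment of $x$ to a standard normal vector. It maps the increment of $x^\varepsilon$ to $Y$, with the normalized weight
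$$F(s,a)=\sqrt{|I|}\;U\psi(t_0+|I|s)\,f(t_0+|I|s,a),\qquad n=|I|/\varepsilon.\tag{13}$$
If $d=0$, both increments vanish and $\Pi$ is within $Ke^{-cn}$ of the ideal kernel. We therefore assume $d\ge1$ in this part.

**Lemma A.1:** Let $F$ be a weight with $|F|\le K$ and $|F(t)-F(s)|\le\omega|t-s|^H$, where $0<H\le1$ and $\omega\le K$. There is $\xi_0>0$ such that, for $n\ge1$ and complex $|\xi|\le\xi_0$, we have $E_\nu e^{\xi\cdot S_n}=e^{\Gamma(\xi)}$ with $\Gamma$ analytic, and
$$\Gamma(\xi)=n\int_0^1\Lambda(\xi\cdot F(t))\,dt+O\big(|\xi|^2(1+\omega n^{1-H})\big),\tag{14}$$
$$E_a[e^{\xi\cdot S_n};X_n=b]=\nu_be^{\Gamma(\xi)}\big\{1+\xi\cdot(A_a+B_b)+O(|\xi|^2+e^{-cn})\big\}.\tag{15}$$
Here $A_a=E_aS_n$ and $B_b=E_\nu[S_n\mid X_n=b]$ are bounded and centered.

*Proof:* Put $g_s=\xi\cdot F(s/n)$. For complex row vectors with $\pi\mathbb 1=1$, consider
$$\dot\pi=\pi G+\big[\pi\operatorname{diag}(g_s)-(\pi g_s)\pi\big].$$
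Let $\pi^a$ and $\pi^\nu$ start from the unit mass at $a$ and from $\nu$.

In the inner product with weights $1/\nu_a$, irreducibility gives $\operatorname{Re}\langle vG,v\rangle\le-c\langle v,v\rangle$ when $v\mathbb 1=0$. On a fixed ball, the bracket has zero sum, size $O(|\xi|)$, and Lipschitz constant $O(|\xi|)$. Hence, for small $\xi_0$, the solutions remain bounded, are analytic in $\xi$, and satisfy $|\pi^a(s)-\pi^\nu(s)|\le Ke^{-cs}$.

Let $\ell_t$ be the left eigenvector for $\Lambda(g_t)$ with $\ell_t\mathbb 1=1$. It is an equilibrium of the equation frozen at time $t$, and $\ell_tg_t=\Lambda(g_t)$. The same contraction estimate gives
$$|\pi^\nu(t)-\ell_t|\le K|\xi|e^{-ct}+K\int_0^te^{-c(t-s)}|g_s-g_t|\,ds\le K|\xi|(e^{-ct}+\omega n^{-H}).$$
The vector $\pi(t)\exp\int_0^t\pi g_s\,ds$ solves the Feynman–Kac equation $\dot v=v(G+\operatorname{diag}g_t)$. Thus $\Gamma=\int_0^n\pi^\nu g_s\,ds$, and (14) follows.

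The left side of (15) equals
$$e^{\Gamma}\exp\Big(\int_0^n(\pi^a-\pi^\nu)g_s\,ds\Big)\,\big[\pi^\nu_b(n)+O(e^{-cn})\big].$$
The integral and $\pi^\nu_b(n)$ are bounded analytic functions of $\xi$. At zero, their values are $0$ and $\nu_b$, and their gradients are $A_a$ and $\nu_bB_b$. Cauchy's estimates give (15). $\square$

Let $q=q_2+q_3+q_4$ be the Taylor polynomial of degree four of $\Gamma(z/\sqrt n)-z\cdot z/2$, split into homogeneous parts. For normalized $F$, (14) and Cauchy's estimates give, coefficientwise,
$$\begin{aligned}
q_2(z)&=\tfrac12z'(\operatorname{Cov}_\nu Y-\mathrm{Id})z=O(n^{-1}+\omega n^{-H}),\\
q_j(z)&=n^{1-j/2}\Big\{\frac1{j!}\int_0^1\kappa_j(z\cdot F(t))\,dt+O(n^{-1}+\omega n^{-H})\Big\},\quad j=3,4.
\end{aligned}\tag{16}$$
Since $\Gamma=O(n)$, the Taylor remainder is $O(|z|^5n^{-3/2})$ for $|z|\le\xi_0\sqrt n/2$.

The next lemma extracts a density from the jump times. It needs no continuity of $F$.

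**Lemma A.2:** Let $F$ be a normalized weight. For large $n$, there is an event $\Omega_n$ with $P_a(\Omega_n^c)\le Ke^{-cn}$ such that, for $R\ge0$ and real $|y|\le\sqrt n$,
$$\int_{|\zeta|\ge R}\big|E_a[e^{(y+\mathbf i\zeta)\cdot Y};\Omega_n,X_n=b]\big|\,d\zeta\le K(e^{-cR^2}+e^{-cn})\,E_ae^{y\cdot Y}.\tag{17}$$
The constants are uniform over normalized weights in a bounded subset of the Hölder space $C^H$.

*Proof:*

*Step 1: Choice of directions.* Irreducibility and normalization give
$$\sum_{a,b:\,G_{ab}>0}\int_0^1\big(z\cdot[F(t,a)-F(t,b)]\big)^2dt\ge c|z|^2 .$$
For $j=1,\dots,d$, we can therefore choose a pair with $G_{a_jb_j}>0$ and a Lebesgue point $t_j$ of $F_j=F(\cdot,a_j)-F(\cdot,b_j)$ such that $v_j=F_j(t_j)$ is at distance at least $c$ from the span of $v_1,\dots,v_{j-1}$.

Let $\varsigma>0$ be the least singular value of $(v_1,\dots,v_d)$. Choose intervals $J_j\subset[0,1]$ of a common length $\ell_0$ on which the mean of $|F_j-v_j|$ is at most $\varsigma/(64d^{3/2})$. On a bounded subset of $C^H$, these choices can be made with $|v_j|$, $1/\varsigma$, and $1/\ell_0$ uniformly bounded.

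*Step 2: Choice of blocks.* For large $n$, the interval $nJ_j$ contains at least $n\ell_0/(4d)$ blocks $[3k,3k+3]$ with $k\equiv j\pmod d$. By Markov's inequality, at least $n\ell_0/(8d)$ of them satisfy
$$\int_{3k+1}^{3k+2}|F_j(s/n)-v_j|\,ds\le\frac{\varsigma}{8\sqrt d}.$$
Call these blocks of type $j$.

The uncentered maximal operator on the line has weak $(1,1)$ norm at most $2$. Hence the middle third of such a block contains a set $E_k$ of measure at least $1/2$ such that
$$\Big|\int_{\tilde\tau}^{\tau}(F_j(s/n)-v_j)\,ds\Big|\le\frac{\varsigma}{2\sqrt d}|\tau-\tilde\tau|,\qquad \tau,\tilde\tau\in E_k .$$

Form at least $cn$ disjoint $d$-tuples of blocks, each with one block of every type. For a tuple $(k_1,\dots,k_d)$, define
$$\Upsilon(\tau)=\sum_j\int_{3k_j+1}^{\tau_j}F_j(s/n)\,ds,\qquad\tau\in\prod_jE_{k_j}.$$
This map is bounded, and $|\Upsilon(\tau)-\Upsilon(\tilde\tau)|\ge(\varsigma/2)|\tau-\tilde\tau|$. Its inverse is thus Lipschitz, so $\Upsilon$ carries bounded densities to bounded densities.

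*Step 3: Splitting.* Call a tuple successful if, for each $j$, the chain makes exactly one jump in the middle third of block $k_j$, from $a_j$ to $b_j$, at a time in $E_{k_j}$. Given the states at multiples of $3$, these events are independent. Their probabilities are at least $c$, because all entries of $e^G$ are positive. So, for a suitable $M=\lfloor cn\rfloor$, the event $\Omega_n$ that at least $M$ tuples succeed has the stated probability.

On $\Omega_n$, condition on the success indicators and on the path outside the middle thirds of the first $M$ successful tuples. This fixes $X_n$. The remaining jump times are independent, with densities proportional to $\exp[(G_{a_ja_j}-G_{b_jb_j})\tau]$ on the sets $E_{k_j}$. Thus $S_n$ is a constant plus $M$ independent vectors with uniformly bounded supports and densities. Tilting by $y/\sqrt n$ preserves these bounds.

Let $\phi_1,\dots,\phi_M$ be the tilted characteristic functions. Plancherel's identity gives $\int|\phi_k|^2\le K$. Also,
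$$|\phi_k(\zeta)|\le e^{-c\min(|\zeta|^2,1)}.$$
Indeed, $1-|\phi_k(\zeta)|^2=E[1-\cos(\zeta\cdot D)]$, where $D$ is the difference of two independent copies. The bounds on the support and density of $D$ keep $\zeta\cdot D$ at distance at least $c\min(|\zeta|,1)$ from $2\pi\mathbb Z$ with probability at least $1/2$.

Splitting the integral at $|\zeta|=\sqrt n$, we obtain
$$\int_{|\zeta|\ge R}\prod_k|\phi_k(\zeta/\sqrt n)|\,d\zeta\le Ke^{-cR^2}+Kn^{d/2}e^{-c(M-2)}.$$
Multiply by the conditional expectation of $e^{y\cdot Y}$ and average to get (17). $\square$

For a polynomial $q$, put $q^\sharp(y)=Eq(y+\mathbf i\mathcal N)$ with $\mathcal N\sim\gamma$. This sends homogeneous polynomials to Hermite polynomials. Those of different degrees are orthogonal under $\gamma$, and the images of $(v\cdot z)^j$ and $(\tilde v\cdot z)^j$ have inner product
$$j!\,(v\cdot\tilde v)^j.\tag{18}$$
We write $O^*(\delta)$ for a term bounded by $K\delta$ times a fixed power of one plus the norms of its vector arguments.

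**Lemma A.3:** Let $F$ be normalized and as in Lemma A.1. Suppose that $1/n\le\delta\le\delta_0$, for a small constant $\delta_0$, and that the coefficients of $q$ are $O(\delta)$. Then $\Pi(a,\cdot)$ is within $K\delta^3$ of a probability law with a density $p(y,b\mid a)\le2\nu_b\gamma(y)$ such that, for all $y$,
$$p(y,b\mid a)=\nu_b\gamma(y)\{1+n^{-1/2}y\cdot(A_a+B_b)+O^*(\delta)\},\tag{19}$$
$$\sum_{a,b}\nu_a\,p(y,b\mid a)=\gamma(y)\{1+q^\sharp(y)+O^*(\delta^{3/2})\}.\tag{20}$$
Moreover, $p(y,b\mid a)\ge\nu_b\gamma(y)/2$ for $|y|\le\delta^{-1/8}$.

*Proof:* Let $R=\delta^{-1/8}\le n^{1/8}$. For complex $|z|\le2R$, Lemma A.1 gives
$$E_a[e^{z\cdot Y};X_n=b]=\nu_be^{z\cdot z/2}\{1+n^{-1/2}z\cdot(A_a+B_b)+O(\delta(1+|z|^4))\},$$
$$E_\nu e^{z\cdot Y}=e^{z\cdot z/2}\{1+q(z)+O(\delta^{3/2}(1+|z|^8))\}.$$
In particular, $E_ae^{y\cdot Y}\le Ke^{|y|^2/2}$ for real $|y|\le R$. Chernoff's bound then gives $P_a(|Y|>R)\le Ke^{-cR^2}$.

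By Lemma A.2, the law of $Y$ on $\Omega_n\cap\{X_n=b\}$ has a continuous density. For $|y|\le R$, Fourier inversion of its exponential tilt gives
$$\tilde p(y,b\mid a)=(2\pi)^{-d}\int e^{-z\cdot y}E_a[e^{z\cdot Y};\Omega_n,X_n=b]\,d\zeta,\qquad z=y+\mathbf i\zeta .$$
By (17), the range $|\zeta|>R$ contributes at most $K\gamma(y)e^{-cR^2}$. Since $|Y|\le K\sqrt n$, removing $\Omega_n$ on the remaining range costs at most
$$KR^de^{-|y|^2+KR\sqrt n-cn}\le K\gamma(y)e^{-cR^2}.$$
Now insert the two expansions and use $e^{z\cdot z/2-z\cdot y}=e^{-(|y|^2+|\zeta|^2)/2}$. This proves (19) and (20) for $\tilde p$ on $|y|\le R$. It also shows that $\tilde p/(\nu_b\gamma)=1+O(\delta^{3/8})$ there.

Put $p=\tilde p\,1_{\{|y|\le R\}}+m_a\nu_b\gamma$, where $m_a$ is the missing mass. We have $m_a\le Ke^{-cR^2}\le K\delta^3$, and the distance from $\Pi(a,\cdot)$ is at most $m_a$. For $|y|>R$, (19) and (20) hold automatically, because $\delta^{3/2}|y|^{12}\ge1$. $\square$

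From now on, set $\beta=0$ under A3) and $\beta=\varepsilon^{2H}$ under A4).

**Lemma A.4:** Consider all labels and all intervals $I$ contained in a piece, with $n=|I|/\varepsilon\ge1$. The weights (13) are uniformly bounded in $C^2$ under A3), and in $C^H$ under A4). The coefficients of $q$ are $O(n^{-1/2}+\beta)$. They are $O(n^{-1}+\beta)$ if $\kappa_3(\cdot,i)=0$ on $I$.

*Proof:* Under A3), the functions $g=(v'\psi f(\cdot,a))_{a\in\mathcal M_i}$, $v\in\mathbb R^r$, form a finite-dimensional space of analytic functions on a piece. Give it any norm $|\cdot|_*$. No nonzero element vanishes to infinite order. By compactness of the unit sphere and of the piece, there is $k\ge2$ such that
$$\sum_{j\le k}|g^{(j)}(t)|\ge c|g|_*\quad\text{for all } g \text{ and } t.$$
The Taylor polynomial of degree $k$ of $s\mapsto g(t_0+|I|s)$ therefore has norm at least $c|I|^k|g|_*$. Its remainder has $C^2$ norm at most $K|I|^{k+1}|g|_*$.

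For short $I$, equivalence of norms on polynomials now bounds the $C^2$ norm of the rescaled function by a constant times its $L^2$ norm. Any longer interval contains a short one of fixed length, so the same bound holds there. Normalization bounds the $L^2$ norm of $F$. The claims about $q$ follow from (16) with $H=1$.

Under A4), write $f=\varphi\,g$, where $g(a)=\widehat\theta(a)-\overline\theta(i)$. The function $\psi\varphi=\mu\varphi^2/\Phi$ is positive and Hölder continuous. Thus $F$ is bounded and $\omega\le K|I|^H$, so that $\omega n^{-H}\le K\varepsilon^H$. Since $2n^{-1/2}\varepsilon^H\le n^{-1}+\beta$, (16) gives the claims for $q_3$ and $q_4$.

For $q_2$, put $\psi_I=\psi\varphi1_I$ and $\mathsf r(v)=\nu(ge^{|v|G}g)$. Since $\int_{\mathbb R}\mathsf r=\kappa_2(g)$,
$$\operatorname{Var}_\nu Y-1=-\frac{\int_{\mathbb R}\mathsf r(v)\,\|\psi_I(\cdot+\varepsilon v)-\psi_I\|_{L^2}^2\,dv}{2\kappa_2(g)\|\psi_I\|_{L^2}^2}.\tag{21}$$
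The squared norm in the numerator is at most $K(|I||\varepsilon v|^{2H}+|\varepsilon v|)$. Hence (21) is $O(\beta+n^{-1})$. $\square$

Under A3) or A4), Lemmas A.3 and A.4 imply
$$\max_a\|\Pi(a,\cdot)-\gamma\otimes\nu\|\le K\big(\sqrt{\varepsilon/|I|}+\beta\big)\tag{22}$$
for every interval in a piece. The bound is trivial when the right side is not small.

### B. Proof of Theorem 3.1

*Step 1: Uniformization.* Let $\mathcal P$ be a Poisson process on $[0,T]$ of rate $\widehat q>\max_a|\widehat Q_{aa}|$. Realize $\alpha^\varepsilon$ by letting it move under the fast generators between points of $\mathcal P$, and by the matrix $\mathrm{Id}+\widehat Q/\widehat q$ at those points. Realize $\overline\alpha$ by applying $\mathrm{Id}+\overline Q/\widehat q$ at the same points.

Condition on $\mathcal P$, and cut $[0,T]$ at $\mathcal T\cup\mathcal P$. Each resulting interval has a kernel $\Pi$ for each label. If all these kernels are replaced by ideal ones, the state just before a Poisson point has law $\nu^i$, independently of the past given its label. The labels and increments then have exactly the limit law.

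The replacement changes the law by at most the sum of the kernel distances. By dominated convergence in $\mathcal P$, the first assertion follows once $\|\Pi(a,\cdot)-\gamma\otimes\nu\|\to0$ as $n\to\infty$ for each fixed normalized weight.

*Step 2: Convergence of a kernel.* For any weight, exponential decay of correlations and $P_a\le P_\nu/\nu_a$ give $E_a|Y|^2\le K\|F\|_{L^2}^2$. Approximate $F$ in $L^2$ by Lipschitz weights, and apply Lemma A.1 with $\xi=\mathbf i\zeta/\sqrt n$. This yields
$$E_a[e^{\mathbf i\zeta\cdot Y};\Omega_n,X_n=b]\to\nu_be^{-|\zeta|^2/2}.$$
By (17) with $y=0$, the convergence also holds in $L^1(d\zeta)$. The corresponding densities thus converge uniformly to $\nu_b\gamma$. Since $P_a(\Omega_n)\to1$, Scheffé's lemma gives convergence in total variation.

*Step 3: Tightness.* For centered $g_j$ and $s_1\le\dots\le s_4$,
$$\Big|E_\nu\prod_{j=1}^4g_j(X_{s_j})\Big|\le Ke^{-c(s_2-s_1)-c(s_4-s_3)}\prod_j|g_j| .$$
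Integrate, and use Young's inequality and $P_a\le P_\nu/\nu_a$. For $s<t$ between consecutive Poisson points, this gives
$$E\big[|x^\varepsilon(t)-x^\varepsilon(s)|^4\,\big|\,\mathcal P\big]\le K\Big(\int_s^t\max_a|\psi(\tau)f(\tau,a)|^2d\tau\Big)^2 .$$
A fourth-moment bound by the squared increment of a continuous nondecreasing function implies tightness in $C$ [14, Th. 12.3]. Together with Steps 1 and 2, this proves weak convergence given $\mathcal P$. Averaging over $\mathcal P$ completes the proof. $\square$

### C. Many Sampling Intervals

In this part, A3) or A4) holds. A *cell* is a closed interval between consecutive points of $\mathcal T_h$. Every cell has length at least $ch$.

Fix a label path $\iota$ with finitely many jumps, and a finite set $\mathcal S$ containing $\mathcal B$ and the jump times. A cell is *regular* if it misses $\mathcal S$. Regular cells have length $h$. A *run* is a maximal string of adjacent regular cells.

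Let $P_\iota$ be the Gaussian law of the cell increments of $x$ given $\overline\alpha=\iota$. Define $P_\iota^{\mathcal S}$ by driving the runs with independent stationary fast chains, and by giving the other cells independent increments distributed as under $P_\iota$. For the smallest admissible $\mathcal S$, put
$$D_h(\iota)=\|P_\iota^{\mathcal S}-P_\iota\|.$$
This is the distance between the joint law of the vectors $Y_k$ of the regular cells and a product of standard normal laws.

For integers $j\ge1$ with $jh\le T$,
$$\Delta(\varepsilon,jh)\le\Delta(\varepsilon,h),\qquad D_{jh}(\iota)\le D_h(\iota).\tag{23}$$
The first inequality holds because $\mathcal T_{jh}\subset\mathcal T_h$. The second holds because regular coarse cells are unions of regular fine cells, and distinct coarse runs lie in distinct fine runs.

**Lemma A.5:** $|\Delta(\varepsilon,h)-ED_h(\overline\alpha)|\le K(\sqrt{\varepsilon/h}+\beta)$.

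*Proof:* Condition on $\mathcal P$, and cut the cells at its points. Use the ideal kernel on each resulting interval that has an endpoint in $\mathcal B\cup\mathcal P$.

The label path is then distributed as $\overline\alpha$. Every run starts from a fresh stationary state, and its final state is ignored by the next kernel. Given the label path, the increments therefore have law $P_{\overline\alpha}^{\mathcal B\cup\mathcal P}$.

We bound the cost by (22). At most $2|\mathcal B|$ of the replaced intervals have no Poisson endpoint, and these have length at least $ch$. An interval adjoining a Poisson point ends at the neighboring sampling instant or after an exponential time, whichever comes first. By the Mecke formula for the Poisson process, the expected sum of $|I|^{-1/2}$ over such intervals is at most
$$2\widehat q\int_0^T\big[\operatorname{dist}(t,\mathcal T_h)^{-1/2}+K\big]dt\le Kh^{-1/2}.$$
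The expected cost is thus at most $K(\sqrt{\varepsilon/h}+\beta)$.

Finally, $P_\iota^{\mathcal B\cup\mathcal P}$ is obtained from the law with the smallest $\mathcal S$ by using the ideal kernel on at most $2|\mathcal P|$ cells of length $h$. The expected cost obeys the same bound. The two joint laws now being compared have the same label marginal, so their distance is $ED_h(\overline\alpha)$. $\square$

Put $n=h/\varepsilon$ and
$$\lambda_1=\frac{\sqrt\varepsilon}h+\frac\beta{\sqrt h},\qquad\lambda_2=\frac\varepsilon{h^{3/2}}+\frac\beta{\sqrt h}.$$
Let $q^{(k)}$, $A^{(k)}$, and $B^{(k)}$ belong to the $k$th regular cell. Set $\Xi_k=0$ at the start of a run, and otherwise
$$\Xi_k=\sum_a\nu_aB_a^{(k-1)}(A_a^{(k)})'.$$
With $|\cdot|_F$ the Frobenius norm, define
$$\Sigma^2=\sum_k\Big[\int(q^{(k)\sharp})^2d\gamma+n^{-2}|\Xi_k|_F^2\Big].\tag{24}$$
Cells with $d=0$ are omitted.

**Lemma A.6:** Fix $\iota$ and take $m=1$. If $\kappa_3(t,\iota(t))=0$ almost everywhere, $m=2$ may be taken instead. Then $D_h(\iota)\le K\lambda_m$, with $K$ independent of $\iota$. If $h\to0$ and $\lambda_m$ stays bounded, then
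$$D_h(\iota)=\Psi(\Sigma)+o(\lambda_m).$$

*Proof:* Write $\lambda=\lambda_m$ and $\delta=\lambda\sqrt h=n^{-m/2}+\beta$. The first assertion is trivial unless $\lambda\le1$ and $\delta\le\delta_0$. In the second, $\delta\to0$. So we may use the densities of Lemma A.3 on all regular cells. This costs at most $K\delta^3/h=K\lambda^2\delta$, which is admissible in both assertions.

*Step 1: Filtering.* Let $\pi_k$ be the conditional law of the state at the start of cell $k$, given $Y_1,\dots,Y_{k-1}$. At the start of a run, $\pi_k=\nu$. Otherwise, Bayes' formula and (19) give
$$\pi_k(a)=\nu_a\{1+n^{-1/2}Y_{k-1}\cdot B_a^{(k-1)}+O^*(\delta)\},$$
whatever the value of $\pi_{k-1}$. For $|Y_{k-1}|\le\delta^{-1/8}$, this uses the lower bound on $p$ and the centering of $B$. For larger $|Y_{k-1}|$, it is automatic.

Write $\pi_k=\nu+(\pi_k-\nu)$. Apply (20) to the first term and (19) to the second. The conditional density of $Y_k$ relative to $\gamma$ is then $1+\eta_k$, where
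$$\eta_k=\eta_k^0+O^*(\delta^{3/2}),\qquad \eta_k^0=q^{(k)\sharp}(Y_k)+n^{-1}Y_{k-1}'\Xi_kY_k=O^*(\delta).\tag{25}$$
These bounds involve only $Y_{k-1}$ and $Y_k$.

*Step 2: Upper bound.* Let $\mathsf L=\prod_k(1+\eta_k)$ be the likelihood ratio. In the rest of this proof, $E$ refers to the Gaussian product law. All conditional densities are at most $2\gamma$. The chain rule for relative entropy, the inequality $\log(1+\eta)\le\eta$, and (25) therefore give
$$E[\mathsf L\log\mathsf L]\le K\delta^2/h=K\lambda^2 .$$
Pinsker's inequality proves the first assertion. We also have
$$E(1-\mathsf L)_+^2\le4E(1-\sqrt{\mathsf L})^2\le4E[\mathsf L\log\mathsf L]\le K\lambda^2.\tag{26}$$

*Step 3: The limit.* Since $\Sigma\le K\lambda$, it suffices to consider sequences with $\lambda\to\lambda_*$ and $\Sigma/\lambda\to s_*$. Under the Gaussian law, the $\eta_k$ are martingale differences, the $\eta_k^0$ are one-dependent, and $\sum_kE(\eta_k^0)^2=\Sigma^2$. By (25),
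$$\sum_kE(\eta_k/\lambda)^4\le Kh,\qquad\operatorname{Var}\sum_k(\eta_k^0/\lambda)^2\le Kh,\qquad \sum_kE|\eta_k^2-(\eta_k^0)^2|\le K\lambda^2\sqrt\delta .$$
Thus $E\max_k(\eta_k/\lambda)^2\to0$, and $\sum_k(\eta_k/\lambda)^2\to s_*^2$ in probability. Under these two conditions, the martingale central limit theorem [15, Th. 3.2] gives $\sum_k\eta_k/\lambda\Rightarrow N(0,s_*^2)$. Moreover,
$$\log\mathsf L=\sum_k\eta_k-\big(\tfrac12+o_P(1)\big)\sum_k\eta_k^2 .$$

The distance to be computed is $E(1-\mathsf L)_+$. If $\lambda_*>0$, then $\log\mathsf L\Rightarrow N(-\lambda_*^2s_*^2/2,\lambda_*^2s_*^2)$, and the distance tends to $\Psi(\lambda_*s_*)$.

If $\lambda_*=0$, then $(1-\mathsf L)/\lambda\Rightarrow N(0,s_*^2)$. By (26), its positive part is uniformly integrable, so $E(1-\mathsf L)_+/\lambda\to s_*/\sqrt{2\pi}$. This is also the limit of $\Psi(\Sigma)/\lambda$. $\square$

### D. Proofs of Theorem 4.1 and Corollary 4.2

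Here $\beta=0$.

*Step 1: The limiting weights.* On a piece, the space of functions $v'\psi$ has dimension $\rho$. To see this, put $v(t)=(\Phi'(t))^{-1}v$, so that $\dot v(t)=\mu\varphi\varphi'v(t)$. Then $v'\psi$ vanishes on the piece exactly when $v(t)$ is constant there and orthogonal to all values of $\varphi$. Such $v$ form a space of dimension $r-\rho$.

If $\sigma(\cdot,i)$ vanishes on the whole piece, its cells with label $i$ contribute nothing. Otherwise, by analyticity, both $\sigma(t,i)$ and the Wronskian of a basis of this space are nonzero at all but finitely many $t$.

Fix such an interior $t$, and let $t_0\to t$ and $h\to0$. There is a basis $\psi_0,\dots,\psi_{\rho-1}$, depending boundedly on $t_0$, with $\psi_j(t_0+\tau)=\tau^j+O(\tau^\rho)$. Then $h^{-j}\psi_j(t_0+hs)\to s^j$ in $C^1[0,1]$. Gram–Schmidt orthogonalization with respect to $\sigma^2(t_0+hs,i)\,ds$ gives a choice of $U$ in (13) for which
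$$F(s,a)\to L(s)f(t,a)/\sigma(t,i)\quad\text{in }C^1.\tag{27}$$
Other choices of $U$ change $Y$ by an orthogonal map, which does not affect (24).

*Step 2: Evaluation of $\Sigma$.* Let $h\to0$ and $n\to\infty$. By (16), (18), and (27),
$$n^{j-2}\int(q_j^\sharp)^2d\gamma\to\frac{N_j(\rho)}{j!}\,\frac{\kappa_j^2}{\sigma^{2j}},\qquad j=3,4.$$

For $q_2$, put $g=z\cdot F$ and start from
$$n\operatorname{Var}_\nu(z\cdot Y)=2\int_0^n\!\!\int_0^{n-s}\nu\big(g(s/n)\,e^{vG}g((s+v)/n)\big)\,dv\,ds .$$
Expand the last factor to first order in $v/n$. The $C^2$ bound of Lemma A.4, and the identity $\int_0^\infty ve^{vG}dv=Z^2$ on centered functions, give
$$nq_2(z)=\int_0^1\nu(gZ^2\dot g)\,ds-\nu\big(g(1)Z^2g(1)\big)+O(1/n).$$
By (27), this tends to
$$-\frac{\chi}{2\sigma^2}\big[(z\cdot L(0))^2+(z\cdot L(1))^2\big].$$
Now $|L(0)|^2=|L(1)|^2=\sum_{j<\rho}(2j+1)=\rho^2$ and $|L(0)\cdot L(1)|=\rho$. So (18) yields
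$$n^2\int(q_2^\sharp)^2d\gamma\to(\rho^4+\rho^2)\chi^2/\sigma^4 .$$

The definitions of $A$ and $B$ give $A=ZF(0)+O(1/n)$ and, for bounded centered $g$,
$$\sum_a\nu_aB_ag(a)=\nu(F(1)Zg)+O(1/n).$$
Applying (27) to two adjacent cells, we get $\Xi_k\to(\chi/\sigma^2)L(1)L'(0)$. Hence $|\Xi_k|_F^2\to\rho^4\chi^2/\sigma^4$.

Since $\lambda_m^2=1/(hn^m)$, the ratio $\Sigma^2/\lambda_m^2$ is the integral of a step function, which is bounded by Lemma A.4. We have just found its limit at all but finitely many $t$. Dominated convergence gives
$$\Sigma/\lambda_1\to V(\iota),\qquad\text{and}\qquad \Sigma/\lambda_2\to W(\iota)\ \text{ if }V(\iota)=0.\tag{28}$$

*Step 3: Part (i).* Lemmas A.5 and A.6 give $\Delta\le K\lambda_1$. If $h\to0$ and $\lambda_1\to0$, then Lemma A.6 and (28) give $D_h(\iota)/\lambda_1\to V(\iota)/\sqrt{2\pi}$, boundedly in $\iota$. The error in Lemma A.5 is $O(\lambda_1\sqrt h)$. This proves (9).

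*Step 4: Part (ii).* It suffices to prove (10) along sequences with $\varepsilon\to0$ and $\lambda_m\to\lambda_m^*\in[0,\infty]$ for $m=1,2$. Note that $\lambda_2=\lambda_1^2\sqrt h$.

If $\lambda_1^*=0$, both sides of (10) tend to zero. In all other cases $h\to0$, and the error in Lemma A.5 vanishes provided that $\lambda_2^*<\infty$.

If $0<\lambda_1^*<\infty$, then $\lambda_2^*=0$. Lemma A.6 and (28) give $D_h(\iota)\to\Psi(\lambda_1^*V(\iota))$, and (10) follows by averaging.

Suppose that $\lambda_1^*=\infty$ and $\lambda_2^*<\infty$. If $V(\iota)=0$, then $D_h(\iota)\to\Psi(\lambda_2^*W(\iota))$. If $V(\iota)>0$, fix $\lambda>0$ and choose integers $j$ with $\sqrt\varepsilon/(jh)\to\lambda$. By (23), $\liminf D_h(\iota)\ge\Psi(\lambda V(\iota))$. Since $\lambda$ is arbitrary, $D_h(\iota)\to1$. Averaging again gives (10). These cases cover $h\ge c_0\varepsilon^{2/3}$.

Finally, let $\lambda_2^*=\infty$, and let the fast chains be reversible. Then $W(\iota)=0$ only if $\sigma(t,\iota(t))=0$ almost everywhere. On such label paths, $V$, $u^\varepsilon$, and $u$ all vanish. The right side of (10) therefore tends to $P(W>0)$, and
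$$\Delta(\varepsilon,h)\le P(W>0)+\|\operatorname{Law}(\overline\alpha^\varepsilon)-\operatorname{Law}(\overline\alpha)\|=P(W>0)+o(1).$$
For the reverse inequality, choose integers $j$ with $\varepsilon/(jh)^{3/2}\to\lambda$. The preceding case and (23) give $\liminf\Delta\ge E\Psi(\lambda W)$. Letting $\lambda\to\infty$ completes the proof of the theorem.

*Step 5: The corollary.* By A1), every label has positive probability at every $t>0$. So the model is skewed exactly when $EV>0$. Sufficiency in both parts follows from (10).

If the stated condition fails along a subsequence, replace $h$ by an integer multiple for which the relevant $\lambda_m$ is bounded away from zero and infinity. Then (10) and (23) keep $\Delta$ bounded away from zero along that subsequence. $\square$

### E. Proof of Theorem 4.3

Take $m=1$ in the skewed case and $m=2$ otherwise. Condition (11) is equivalent to $\lambda_m\to0$. Its sufficiency follows from Lemmas A.5 and A.6.

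Suppose that (11) fails. By (23), after passing to a subsequence and to integer multiples of $h$, we may assume that $\lambda_m$ is bounded away from zero and infinity. Then $h\to0$ and $n\to\infty$.

Choose a label $i$ with $\sigma(\cdot,i)>0$, and with $\kappa_3(\cdot,i)\ne0$ if $m=1$. Let $\iota$ be a path that visits $i$, and let $J$ be a compact interval inside the interior of one such visit. For small $h$, all cells meeting $J$ are regular. The sums below range over these cells, and the constants may depend on $J$.

The function $\Phi$ is Lipschitz and $\varphi$ is nowhere zero. Hence $\psi\varphi=\mu\varphi^2/\Phi$ also satisfies (12). For $\tau\in[\varepsilon,2\varepsilon]$ and small $\varepsilon$, the two ends of a cell $I$ contribute at least $c\tau$ to the norm in (21), so
$$\|\psi_I(\cdot+\tau)-\psi_I\|_{L^2}^2\ge\int_I|(\psi\varphi)(t+\tau)-(\psi\varphi)(t)|^2dt+c\tau .$$
By reversibility, $\mathsf r$ is positive. Restricting (21) to $v\in[1,2]$ and summing gives
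$$\sum_kh\,|\operatorname{Var}_\nu Y_k-1|\ge c(\beta+n^{-1}).$$
By the Cauchy–Schwarz inequality, the quadratic terms in (24) contribute
$$\tfrac12\sum_k(\operatorname{Var}_\nu Y_k-1)^2\ge c(\beta+n^{-1})^2/h=c\lambda_2^2 .$$
If $m=1$, then (16) shows that the cubic terms contribute at least $c/(nh)=c\varepsilon/h^2$ in addition.

In both cases $\Sigma\ge c\lambda_m$, so Lemma A.6 gives $\liminf D_h(\iota)>0$. The paths that visit $i$ have positive probability. Fatou's lemma and Lemma A.5 now give $\liminf\Delta(\varepsilon,h)>0$ along the subsequence. $\square$

## REFERENCES

[1] G. Yin, Q. Zhang, J. B. Moore, and Y. J. Liu, "Continuous-time tracking algorithms involving two-time-scale Markov chains," *IEEE Trans. Signal Process.*, vol. 53, no. 12, 2005.

[2] G. Yin and Q. Zhang, *Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach*. New York: Springer-Verlag, 1998.

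[3] G. Yin and V. Krishnamurthy, "Least mean square algorithms with Markov regime-switching limit," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[4] X. Sun and Y. Xie, "Poisson equation and application to multi-scale SDEs with state-dependent switching," arXiv:2304.04969, 2023.

[5] X. Sun, J. Wang, and Y. Xie, "Diffusion approximation for slow-fast SDEs with state-dependent switching," arXiv:2503.08047, 2025.

[6] Y. Zhang and Q. Xie, "Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation," arXiv:2609.09480, 2026.

[7] L. Hervé and J. Ledoux, "A local limit theorem for densities of the additive component of a finite Markov additive process," arXiv:1306.5353, 2013.

[8] L. Koralov and S. Yan, "Local limit theorem for time-inhomogeneous functions of Markov processes," arXiv:2308.00880, 2023.

[9] V. Konakov, E. Mammen, and J. Woerner, "Statistical convergence of Markov experiments to diffusion limits," *Bernoulli*, vol. 20, no. 2, pp. 623–644, 2014.

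[10] V. Konakov, D. Kucher, and E. Mammen, "Strong invariance principles for diffusions, Markov chains and their perturbations," arXiv:2606.11142, 2026.

[11] A. Carpentier, C. Duval, and E. Mariucci, "Total variation distance for discretely observed Lévy processes: A Gaussian approximation of the small jumps," arXiv:1810.02998, 2018.

[12] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, no. 4, 2016.

[13] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. New York: Springer-Verlag, 2000.

[14] P. Billingsley, *Convergence of Probability Measures*. New York: Wiley, 1968.

[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.
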